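# Uniform in Bandwidth Risk of Smooth Varying Coefficient Estimators with Many Regressors

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the exact asymptotic loss, uniformly in location and bandwidth, of local constant and local polynomial varying coefficient estimators when the number of regressors $p$ grows at least like a power of the sample size $n$. In nondegenerate windows, the number of fitted parameters may be any fixed fraction, below one, of the number of observations. We assume a nonnegative kernel, Lipschitz coefficients, moments of all orders, and well-conditioned regressors whose quadratic forms concentrate. We assume neither sparsity nor a linear conditional mean. Under these conditions, leave-one-out cross-validation is asymptotically optimal over all such bandwidths. For one coefficient of the local constant fit, with a scalar smoothing variable, a constant second moment matrix and homoskedastic, conditionally centred errors, the Epanechnikov kernel is no longer optimal when $p$ is of order $n^{4/5}$. We determine what replaces it.

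## 1 Introduction

Let $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, be i.i.d. copies of $(Y,X,Z)\in\mathbb R\times\mathbb R^p\times\mathbb R^d$ that follow the varying coefficient model of Hastie and Tibshirani (1993),

$$Y_i=X_i^\top\beta(Z_i)+\varepsilon_i,\qquad E[X_i\varepsilon_i\mid Z_i]=0.\tag{1.1}$$

Write $\Sigma(z)=E[XX^\top\mid Z=z]$, $\sigma^2(z)=E[\varepsilon^2\mid Z=z]$ and $|b|_S^2=b^\top Sb$. With weights $w_i=K((Z_i-z)/h)$, the local constant estimator of Li et al. (2002) is

$$\hat\beta_h(z)=\Big(\sum_i w_iX_iX_i^\top\Big)^{-1}\sum_i w_iX_iY_i.\tag{1.2}$$

More generally, let $v_i\in\mathbb R^q$ list the monomials in $(Z_i-z)/h$ up to a fixed degree, starting with 1. The local polynomial estimator (Fan and Zhang, 1999) regresses $Y_i$ on $v_i\otimes X_i$ with the same weights and keeps the first $p$ coefficients. We also denote it by $\hat\beta_h(z)$, so that (1.2) is the case $q=1$.

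Building on Einmahl and Mason (2005), Escanciano and Jacho-Chávez (2009) proved that (1.2) is strongly consistent uniformly in $z$ and $h$, with the aim of justifying data-driven bandwidths. Their argument treats the entries of the matrix in (1.2) one at a time and needs $p$ fixed. Yet the model is used precisely because it can accommodate many regressors. These are fitted within each window, so $p$ can be small relative to $n$ and still be a large fraction of the local sample size.

We treat this case. Under Assumptions (K) and (D) below, we construct a quantity $\mathcal R_n(z,h)$, nonrandom given $Z_1,\dots,Z_n$, such that almost surely (a.s.)

$$\sup_{z,h}\left|\frac{|\hat\beta_h(z)-\beta(z)|^2_{\Sigma(z)}}{\mathcal R_n(z,h)}-1\right|\to0.\tag{1.3}$$

The supremum covers the nondegenerate windows with at least $(1+\eta)qp$ observations, for any fixed $\eta>0$, in the sense of (2.1). With fewer than $qp$ observations the estimator does not exist.

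The formula is simplest when $q=1$ and $\Sigma$ is constant. Choose $t>0$ so that the numbers $\ell_i=tw_i/(1+ptw_i)$ sum to one, and put $m=\sum_i\ell_i\beta(Z_i)$. Then

$$\mathcal R_n(z,h)=|m-\beta(z)|_\Sigma^2+\frac{p\sum_i\ell_i^2\{\sigma^2(Z_i)+|\beta(Z_i)-m|^2_\Sigma\}}{1-p\sum_i\ell_i^2}.\tag{1.4}$$

So the estimator does not average $\beta$ with the kernel it was given. The weights saturate, and none can exceed $1/p$. In addition, variation of $\beta$ within the window acts as noise, and the effective sample size $1/\sum_i\ell_i^2$ is reduced by $p$.

We then address the choice of $h$ and $K$. Cross-validation is asymptotically optimal throughout this range (Theorem 2). For regular designs, it makes (1.2) uniformly consistent whenever $p=o(n)$, whereas a rule-of-thumb bandwidth already fails at $p$ of order $n^{4/(4+d)}$ (Corollary 3.1). In the more special setting of Theorem 3, the optimal kernel is an explicit rational function up to a critical value of $p/n^{4/5}$. From that value on, no bounded kernel is optimal.

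Earlier theory for cross-validated kernel estimators keeps the dimension fixed; see Härdle and Marron (1985) and Li and Racine (2010). Work on high-dimensional varying coefficients, such as Wei et al. (2011) and Klopp and Pensky (2015), relies on sparsity. The closest results without sparsity concern a single global regression. Cattaneo et al. (2018) treat inference with many covariates, El Karoui and Purdom (2018) the variance of randomly weighted least squares, and Yang et al. (2020) the pooling of samples with different coefficients. Patil et al. (2021) and Hastie et al. (2022) show that cross-validation estimates the risk of ridge regression up to an additive $o(1)$. Here each observation has its own coefficient vector and second moment matrix, and cross-validation involves $n$ different local fits. We also need relative error bounds, because the risk may tend to zero.

Several tools come from random matrix theory. The first equation in (2.5) is the unregularized form of one in Wagner et al. (2012), and our stability argument is in the spirit of Louart and Couillet (2021). The leave-one-out method follows El Karoui et al. (2013). Lemma 2.2 is a potential argument, as in Srivastava and Vershynin (2013), and Lemma 2.3 adapts the fluctuation averaging of Erdős et al. (2013). We prove the versions that we need.

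## 2 Theoretical Framework

The law of $(Y,X,Z)$ may change with $n$. The integers $d,q$, the kernel, the compact set $I\subset\mathbb R^d$ and the constants $\eta\in(0,1)$, $M$, $M_r$ do not. Positive constants $c,C$ depend only on these. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$.

**Assumption (K)** The kernel $K:\mathbb R^d\to[0,1]$ is measurable and has bounded support. For some $C,\nu$, every probability measure $\mu$ and all $0<\delta<1$, the class $\{K((\cdot-z)/h):z\in\mathbb R^d,h>0\}$ is covered by $C\delta^{-\nu}$ balls of radius $\delta$ in $L_2(\mu)$.

**Assumption (D)** We have $n^\eta\le p\le n$ and $Z\in I$. The functions $\beta$ and $\Sigma$ are $M$-Lipschitz on $I$, in the Euclidean and operator norms. For all $z\in I$, $r\ge2$ and $p\times p$ matrices $B$,

$$M^{-1}\mathrm{Id}\preceq\Sigma(z)\preceq M\,\mathrm{Id},\qquad\sigma^2(z)\ge M^{-1},\qquad E[|Y|^r\mid Z=z]\le M_r,$$

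$$E\big[|X^\top BX-\operatorname{tr}B\Sigma(z)|^r\mid Z=z\big]\le M_r\|B\|_F^r.$$

The last condition holds if $X=\Gamma(Z)(1,\xi^\top)^\top$, where $\|\Gamma\|$ is bounded and, given $Z$, the coordinates of $\xi$ are independent and standardized with bounded moments (Bai and Silverstein, 2010, Lemma B.26). This allows an intercept and binary regressors. The condition excludes large sets of mutually exclusive dummies. The loss in (1.3) is invariant under nonsingular linear changes of $X$, so for Theorem 2 and (1.3), (D) need only hold after one such change.

Put $N=\sum_iw_i$. Call $(z,h)$ *admissible* if $z\in I$, $h\ge1/n$ and, for every unit vector $b\in\mathbb R^q$,

$$\#\{i:w_i(b^\top v_i)^2\ge\eta\}\ \ge\ k:=\lceil\max\{(1+\eta)qp,\ \eta N\}\rceil.\tag{2.1}$$

This can be checked from the data. For $q=1$ it says that at least $k$ weights are at least $\eta$.

Unless stated otherwise, we condition on $Z_1,\dots,Z_n$. Fix an admissible pair, discard the indices with $w_i=0$, and set

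$$\omega_i=w_i/N,\qquad x_i=v_i\otimes X_i,\qquad S_i=v_iv_i^\top\otimes\Sigma(Z_i),\qquad b_i=(\beta(Z_i)^\top,0,\dots,0)^\top.$$

Then $Y_i=x_i^\top b_i+\varepsilon_i$, $Ex_ix_i^\top=S_i$ and $Ex_i\varepsilon_i=0$. Also $\|S_i\|\le C$, and $|b_i|\le C$ because $|\beta(z)|^2_{\Sigma(z)}\le E[Y^2\mid Z=z]$.

For $P\succeq0$, let $\bar P$ be the $q\times q$ matrix of traces of its $p\times p$ blocks. Then $\operatorname{tr}S_iP\ge M^{-1}v_i^\top\bar Pv_i$. Applying (2.1) to the top eigenvector of $\bar P$ shows that at least $k$ indices satisfy

$$\omega_i\operatorname{tr}(S_iP)\ge c\operatorname{tr}(P)/N.\tag{2.2}$$

We call these indices *good for* $P$. If $P\neq0$, they have $\omega_i\ge c/N$. Hence $k\asymp N$ and $p\le CN$. Taking $P$ of rank one also gives $\sum\omega_iS_i\asymp\mathrm{Id}$ and $\sum\omega_i^2S_i\asymp\mathrm{Id}/N$.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in the design. By Borel–Cantelli, it then holds a.s. for all large $n$.

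We write $\xi\prec\delta$, or $\xi=O_\prec(\delta)$, if $(E|\xi|^r)^{1/r}\le C_{r,\kappa}n^\kappa\delta$ for all $r\ge2$, $\kappa>0$ and large $n$. The constants must be uniform over admissible pairs, indices, and test vectors and matrices. The relation respects sums, products and conditional expectations, and implies $|\xi|\le n^\kappa\delta$ w.o.p. By (D),

$$g^\top x_i\prec|g|,\qquad x_i^\top Bx_i-\operatorname{tr}BS_i\prec\|B\|_F,\qquad x_i^\top Bx_i\prec\|B\|_*.\tag{2.3}$$

By conditioning, we may use (2.3) for random $g,B$ that are independent of observation $i$.

If $T_i$ does not depend on observation $i$, then $T$ and $T-T_i$ have the same $i$th martingale difference. Burkholder's inequality therefore gives

$$T-T_i\prec\delta_i\ \text{ for all }i\quad\Longrightarrow\quad T-ET\prec\Big(\sum_i\delta_i^2\Big)^{1/2}.\tag{2.4}$$

We now define $\mathcal R_n$. For $P\succeq0$, let

$$a_i(P)=\frac{\omega_i}{1+\omega_i\operatorname{tr}S_iP},\qquad\Phi(P)=\Big(\sum_ia_i(P)S_i\Big)^{-1}.$$

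With $a_i=a_i(Q)$ and $s_i^2=\sigma^2(Z_i)+|b_i-m|^2_{S_i}$, define $Q$, $m$ and $V$ by

$$Q=\Phi(Q),\qquad m=Q\sum_ia_iS_ib_i,\qquad V=\sum_ia_i^2\,(s_i^2+\operatorname{tr}S_iV)\,QS_iQ.\tag{2.5}$$

Let $m_\circ$ be the first $p$ coordinates of $m$ and $V_\circ$ the leading $p\times p$ block of $V$. Set

$$\mathcal R_n(z,h)=|m_\circ-\beta(z)|^2_{\Sigma(z)}+\operatorname{tr}\Sigma(z)V_\circ.\tag{2.6}$$

If $q=1$ and $\Sigma$ is constant, then $Q=tN\Sigma^{-1}$ and (2.6) reduces to (1.4). Write the last equation in (2.5) as $V=V_0+\mathcal L(V)$, where $\mathcal L(U)=\sum_ia_i^2\operatorname{tr}(S_iU)QS_iQ$.

**Lemma 2.1** *Let (K) and (D) hold and let $(z,h)$ be admissible.*

*(a) There is a unique positive definite solution $Q$. It satisfies $Q\asymp\mathrm{Id}$ and $a_i\asymp\omega_i$.*

*(b) If $P$ is positive definite and $(1-\delta)\Phi(P)\preceq P\preceq(1+\delta)\Phi(P)$ with $0\le\delta\le c$, then $\|P-Q\|\le C\delta$.*

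*(c) For symmetric $U$, $\|U\|_*\le C\|U-\mathcal L(U)\|_*$. The matrix $V$ exists, is unique, and satisfies $V\asymp\mathrm{Id}/N$.*

*Proof.* Suppose that $0\preceq P\preceq\Phi(P)$. The numbers $u_i(P)=a_i(P)\operatorname{tr}S_iP$ sum to $\operatorname{tr}\Phi(P)^{-1}P\le qp$. So some index that is good for $P$ has $u_i(P)\le qp/k\le1/(1+\eta)$. For that index,

$$\omega_i\operatorname{tr}S_iP=\frac{u_i(P)}{1-u_i(P)}\le Cp/N.$$

By (2.2), $\operatorname{tr}P\le Cp$. It follows that $a_j(P)\asymp\omega_j$ and $u_j(P)\le1-c$ for all $j$, and that $\Phi(P)\asymp\mathrm{Id}$.

The map $\Phi$ is monotone, so its iterates starting from $0$ increase. They are bounded by the preceding paragraph, and hence converge to a solution $Q$ with the stated bounds. Put $u_i=u_i(Q)$ and $u^*=\max u_i\le1-c$.

For (b), note that $a_i(tQ)=a_i/\{1+(t-1)u_i\}$. If the largest eigenvalue $t$ of $Q^{-1}P$ exceeds one, then

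$$\Phi(P)\preceq\Phi(tQ)\preceq\{1+(t-1)u^*\}Q.$$

Thus $t\le(1+\delta)\{1+(t-1)u^*\}$, which gives $t-1\le C\delta$. If the smallest eigenvalue $t$ is below one, the same argument gives $t\ge(1-\delta)\{1-(1-t)u^*\}$, so $1-t\le C\delta$. This proves (b), and uniqueness in (a).

For (c), the map $\mathcal L$ preserves positive semidefiniteness, and for $U\succeq0$,

$$\operatorname{tr}Q^{-1}\mathcal L(U)=\sum_ia_iu_i\operatorname{tr}S_iU\le u^*\operatorname{tr}Q^{-1}U.$$

Splitting $Q^{-1/2}UQ^{-1/2}$ into positive and negative parts shows that $\mathcal L$ contracts the norm $\|Q^{-1/2}UQ^{-1/2}\|_*$ by the factor $u^*$. This gives the inequality and shows that $V=\sum_{j\ge0}\mathcal L^j(V_0)\succeq0$. Since $|m|\le C$, we have $s_i^2\asymp1$. Hence $\operatorname{tr}V\le Cp/N\le C$, and (2.5) gives $V\asymp\mathrm{Id}/N$. ∎

In particular,

$$\mathcal R_n(z,h)\asymp|m_\circ-\beta(z)|^2+p/N\le C.\tag{2.7}$$

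**Lemma 2.2** *Under the same conditions, for every $\kappa>0$, the matrix $G=\sum_i\omega_ix_ix_i^\top$ satisfies $G\succeq p^{-\kappa}\mathrm{Id}$ w.o.p. This remains true if a bounded number of specified terms are deleted.*

*Proof.* We may take $\kappa<1/4$. Start from $H=p^{-\kappa}\mathrm{Id}$ and add terms $\omega_ix_ix_i^\top$ one at a time. Write $P=H^{-1}$. At each step we take the first unused index that is good for a prescribed power of the current $P$. Such an index exists as long as fewer than $k$ indices have been used or deleted. The choice depends only on the past, so the new vector has its original law given the past. The traces of all positive powers of $P$ decrease at each step.

*First phase.* Make $k_0=\lceil k/(1+\eta/2)\rceil$ steps with indices good for $P$. Note that

$$\frac{k_0}{qp}\ge\chi:=\frac{1+\eta}{1+\eta/2}>1.$$

Since $\|P\|_F\le Cp^{3/4}$, w.o.p. every step has $x_i^\top Px_i\ge\operatorname{tr}S_iP-p$ and $|x_i|^2\le Cp$. Let $T$ be the value of $\operatorname{tr}(P)/p$ at the end of the phase. Unless $T\le C$, each step multiplies $\det H$ by

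$$1+\omega_ix_i^\top Px_i\ge1+cTqp/k_0.$$

The determinant starts at $p^{-\kappa qp}$. It ends below $C^{qp}$, because $\operatorname{tr}H\le Cp$. As $(1+x/s)^s$ increases with $s$, we obtain $(1+cT/\chi)^\chi\le Cp^\kappa$. In either case $T\le T_0:=Cp^{\kappa/\chi}$.

*Second phase.* At least $cN$ further steps are available. Fix $r$ and divide them into rounds $l=1,\dots,r-1$ of equal length. In round $l$, use indices good for $P^{l+1}$.

Let $P_+\preceq P$ be the updated inverse. Jensen's inequality in an eigenbasis of $P_+$ gives $\operatorname{tr}P_+^l\le\operatorname{tr}P_+P^{l-1}$. By the Sherman–Morrison formula,

$$\operatorname{tr}P^l-\operatorname{tr}P_+^l\ge\frac{\omega_ix_i^\top P^{l+1}x_i}{1+\omega_ix_i^\top Px_i}.$$

The conditional mean and $L_2$ norm of the numerator are both of order $\operatorname{tr}(P^{l+1})/N$. The denominator has conditional mean at most $CT_0$. By the Paley–Zygmund and Markov inequalities, the ratio exceeds $c\operatorname{tr}(P^{l+1})/(NT_0)$ with conditional probability at least $c$.

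By Azuma's inequality, this happens at least $c_rN$ times in each round, w.o.p. So $\operatorname{tr}P^{l+1}$ at the end of round $l$ is at most $C_rT_0$ times $\operatorname{tr}P^l$ at its start. After the last round, $\operatorname{tr}P^r\le C_rT_0^rp$. Therefore

$$\|P\|\le C_r\,p^{\kappa/\chi+1/r}\le p^\kappa/2$$

if $r$, and then $n$, are large. Finally, $G\succeq H-p^{-\kappa}\mathrm{Id}\succeq p^{-\kappa}\mathrm{Id}$. ∎

Let $E_j$ denote integration over observation $j$ alone. Put $\Delta_j=1-E_j$ and $\Delta_J=\prod_{j\in J}\Delta_j$. These operators commute and are bounded on every $L_r$.

**Lemma 2.3** *Suppose that $E_i\xi_i=0$ and $\xi_i\prec\delta_i$. Suppose also that $\Delta_J\xi_i\prec\prod_{j\in J}\pi_{ij}$ for nonempty sets $J\not\ni i$, with constants that may depend on $|J|$. If $\sum_j\pi_{ij}^2\le\delta_i^2\le C$, then*

$$\sum_i\xi_i\prec D:=\Big(\sum_i\delta_i^2\Big)^{1/2}.$$

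*Proof.* For even $r$, expand $E(\sum\xi_i)^r$ and consider $E\xi_{i_1}\cdots\xi_{i_r}$. Call position $l$ *single* if the index $i_l$ occurs only once. For each single $l$, insert $1=E_{i_l}+\Delta_{i_l}$ in front of every other factor and expand.

A term vanishes if all those factors receive $E_{i_l}$. In any surviving term we can therefore assign to each single $l$ a position $\varphi(l)\ne l$ that receives $\Delta_{i_l}$. By Hölder's inequality, the term is

$$\prec\prod_{l\text{ single}}\pi_{i_{\varphi(l)}i_l}\prod_{l\notin\operatorname{im}\varphi}\delta_{i_l}.$$

There are boundedly many coincidence patterns and maps $\varphi$. Fix one of each, and sum this bound over the indices, no longer requiring different groups to have different indices.

If a single position $l$ is outside the image of $\varphi$, the sum over its index is

$$\sum_j\pi_{i_{\varphi(l)}j}\delta_j\le\delta_{i_{\varphi(l)}}D.$$

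Delete this position. Keep the new factor $\delta_{i_{\varphi(l)}}$ if $\varphi(l)$ has now left the image, and otherwise bound it by a constant. What remains has the same form, multiplied by $CD$.

When no more deletions are possible, $\varphi$ permutes the remaining single positions without fixed points. A cycle of length $s\ge2$ contributes $\operatorname{tr}\pi^s\le\|\pi\|_F^s\le D^s$. A group of $s\ge2$ equal indices contributes $\sum_i\delta_i^s\le D^s$. The total is at most $C_rD^r$. ∎

## 3 Main Results

### 3.1 The loss, uniformly in the bandwidth

Fix an admissible pair and put $\psi=\sqrt p/N$, so that $1/N\le\psi\le CN^{-1/2}$. To have finite moments, we add a negligible ridge $\lambda=n^{-5}$ and define

$$R=(G+\lambda\mathrm{Id})^{-1},\qquad y_i=Y_i-x_i^\top m,\qquad e=R\sum_i\omega_ix_iy_i.$$

Lemma 2.2 and the bound $\|R\|\le n^5$ give $\|R\|\prec1$. Since $e^\top R^{-1}e\le\sum\omega_iy_i^2$, we also have $|e|\prec1$. Both bounds persist if a bounded number of weights are decreased, with $m$ kept fixed. The least squares solution equals $m+e+\lambda G^{-1}e$, so w.o.p. it is within $n^{-3}$ of $m+e$.

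Let $R_{-i}$ and $e_{-i}$ be computed without observation $i$. Put

$$\hat a_i=\frac{\omega_i}{1+\omega_ix_i^\top R_{-i}x_i}\le\omega_i,\qquad\rho_i=y_i-x_i^\top e_{-i}\prec1.$$

The Sherman–Morrison formula and the normal equations give

$$R-R_{-i}=-\hat a_iR_{-i}x_ix_i^\top R_{-i},\qquad e-e_{-i}=\hat a_i\rho_iR_{-i}x_i,\qquad\sum_i\hat a_i\rho_ix_i=\lambda e.\tag{3.1}$$

*Step 1: the inverse matrix.* By (3.1) and (2.3), $\operatorname{tr}B(R-R_{-i})\prec\omega_i\|B\|_*$. As $\sum\omega_i^2\le1/N$, (2.4) gives

$$\operatorname{tr}B(R-ER)\prec\|B\|_*N^{-1/2}.$$

Consequently $x_i^\top R_{-i}x_i=\operatorname{tr}(S_i\,ER)+O_\prec(\sqrt p)$, and $\hat a_i-a_i(ER)\prec\omega_i\psi$.

Now take expectations in the identity

$$\mathrm{Id}=\lambda R+\sum_i\hat a_ix_ix_i^\top R_{-i},$$

tested against unit vectors $g,g'$. Since $(g^\top x_i)(x_i^\top R_{-i}g')\prec1$, replacing $\hat a_i$ by $a_i(ER)$ costs $O_\prec(\psi)$. We can then integrate out $x_i$. Replacing $ER_{-i}$ by $ER$ costs a further $O_\prec(1/N)$. Thus

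$$\|\mathrm{Id}-\Phi(ER)^{-1}ER\|\prec\psi.$$

The eigenvalues of $\Phi(ER)^{-1}ER$ are therefore within $O_\prec(\psi)$ of one, and Lemma 2.1(b) gives $\|ER-Q\|\prec\psi$. We conclude that

$$\operatorname{tr}B(R-Q)\prec\|B\|_*N^{-1/2},\qquad\hat a_i-a_i\prec\omega_i\psi.\tag{3.2}$$

The first bound also holds for $R_{-i}$.

*Step 2: linear forms.* For a unit vector $g$, (3.1) gives $g^\top(e-e_{-i})\prec\omega_i$. Hence $g^\top(e-Ee)\prec N^{-1/2}$ and $|Ee-Ee_{-i}|\prec1/N$.

By (1.1), $E_i[\rho_ix_i]=S_i(b_i-m-e_{-i})$. By (2.5), $\sum a_iS_i(b_i-m)=0$. Multiply the last identity in (3.1) by $g^\top$, replace $\hat a_i$ by $a_i$, and take expectations. This gives $g^\top Q^{-1}Ee\prec\psi$ uniformly in $g$. Therefore

$$|Ee|\prec\psi,\qquad g^\top e\prec N^{-1/2},\qquad|e|\prec\sqrt{p/N}.\tag{3.3}$$

The same bounds hold for $e_{-i}$. Steps 1 and 2 do not use the lower bound on $\sigma^2$.

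*Step 3: quadratic forms.* Let $\|B\|\le1$. By (3.1) and (3.3),

$$e^\top Be-e_{-i}^\top Be_{-i}\prec\omega_i\sqrt{p/N}+\omega_i^2p\le C\omega_i\sqrt{p/N}.\tag{3.4}$$

So (2.4) gives $e^\top Be-\operatorname{tr}B\bar V\prec\psi$, where $\bar V=Eee^\top$.

To identify $\bar V$, take the inner product of the last identity in (3.1) with $QBe$:

$$\lambda e^\top QBe=\sum_i\hat a_i\rho_i\,x_i^\top QBe_{-i}+\sum_i\hat a_i^2\rho_i^2\,x_i^\top QBR_{-i}x_i.$$

The left side is negligible. In both sums, replacing $\hat a_i$ by $a_i$ costs $O_\prec(\psi)$. By (3.3) and (3.4), the first sum then has expectation

$$\sum_ia_iE\big[(b_i-m-e_{-i})^\top S_iQBe_{-i}\big]=-\operatorname{tr}B\bar V+O_\prec(\psi).$$

For the second sum, (2.3) and (3.2)–(3.4) give

$$x_i^\top QBR_{-i}x_i=\operatorname{tr}BQS_iQ+O_\prec(\sqrt p),\qquad E\rho_i^2=s_i^2+\operatorname{tr}S_i\bar V+O_\prec(\psi).$$

Since $\sum a_i^2\le1/N$, its expectation is $\operatorname{tr}B\{V_0+\mathcal L(\bar V)\}+O_\prec(\psi)$.

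These deterministic bounds are uniform in $B$, so $\|\bar V-V_0-\mathcal L(\bar V)\|_*\prec\psi$. Lemma 2.1(c) gives $\|\bar V-V\|_*\prec\psi$, and hence

$$e^\top Be-\operatorname{tr}BV\prec\sqrt p/N.\tag{3.5}$$

Now expand the loss, writing $e_\circ$ for the first $p$ coordinates of $e$. By (3.3), the cross term is

$$\prec|m_\circ-\beta(z)|N^{-1/2}\le p^{-1/2}\{|m_\circ-\beta(z)|^2+p/N\}.$$

Together with (3.5) and (2.7), this proves

$$|m_\circ+e_\circ-\beta(z)|^2_{\Sigma(z)}=\mathcal R_n(z,h)\{1+O_\prec(p^{-1/2})\}.\tag{3.6}$$

The same holds with $e_{-i}$ in place of $e$.

*Step 4: uniformity.* Fix a large $A$ and apply (K) to the empirical measure of the $Z_i$. The admissible pairs split into polynomially many cells, within each of which $z$, $1/h$ and every $w_i$ vary by at most $n^{-A}$. Choose one admissible pair in each cell.

W.o.p., the preceding estimates and the bound $\|G^{-1}\|\le n$ hold at all chosen pairs, and $\max_i(|X_i|+|Y_i|)\le n$. On this event, $G$ and $\hat\beta_h(z)$ vary by at most $n^{C-A}$ within a cell, where $C$ does not depend on $A$.

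The matrix $Q$ of the chosen pair satisfies the hypothesis of Lemma 2.1(b) for every other pair in its cell, with $\delta=n^{C-A}$. So $Q$ and $m$ vary by at most $n^{C-A}$. By Lemma 2.1(c) and the Lipschitz conditions, so do $V$ and $\mathcal R_n$. Since $\mathcal R_n\ge cp/n$, the estimates extend to all admissible pairs. We have proved the following theorem.

**Theorem 1** *Let Assumptions (K) and (D) hold, and let $\kappa>0$. With overwhelming probability, simultaneously for all admissible $(z,h)$, the estimator exists and*

$$\left|\frac{|\hat\beta_h(z)-\beta(z)|^2_{\Sigma(z)}}{\mathcal R_n(z,h)}-1\right|\le\frac{n^\kappa}{\sqrt p},\qquad\max_{j\le p}\big|\{\hat\beta_h(z)-m_\circ\}_j\big|\le\frac{n^\kappa}{\sqrt N}.$$

*In particular, (1.3) holds a.s.*

The power $p^{-1/2}$ cannot be improved. Take $q=1$, an indicator kernel, constant $\beta$, and standard Gaussian $(X,\varepsilon)$ independent of $Z$. The loss is then a ratio $\chi^2_p/\chi^2_{N-p+1}$ of independent variables.

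### 3.2 Data-driven bandwidths

Let $\mathcal H_n$ be the set of all $h$ such that $(Z_i,h)$ is admissible for every $i$. With $\hat\beta_{h,-i}$ the estimator computed without observation $i$, define

$$CV(h)=\frac1n\sum_i\{Y_i-X_i^\top\hat\beta_{h,-i}(Z_i)\}^2,\qquad ASE(h)=\frac1n\sum_i|\hat\beta_h(Z_i)-\beta(Z_i)|^2_{\Sigma(Z_i)}.$$

Fix $h\in\mathcal H_n$ and write $\mathcal R_i=\mathcal R_n(Z_i,h)$. For each $i$, use the notation of Section 3.1 for the fit at $z=Z_i$, and denote its normalized weights by $\omega_{ij}$. Put

$$\phi_i=x_i^\top(m+e_{-i}-b_i),\qquad F_i=\phi_i^2-2\varepsilon_i\phi_i.$$

Apart from the negligible effect of the ridge, $nCV(h)-\sum\varepsilon_i^2$ equals $\sum F_i$. By (1.1) and (3.6),

$$E_iF_i=|m+e_{-i}-b_i|_{S_i}^2=\mathcal R_i\{1+O_\prec(p^{-1/2})\},\qquad F_i\prec\mathcal R_i^{1/2}.\tag{3.7}$$

We apply Lemma 2.3 to $\xi_i=\Delta_iF_i$. Fix a set $J\not\ni i$ of bounded size. In the fit without observation $i$, multiply the weight of each $j\in J$ by $t_j\in[0,1]$. Denote the resulting inverse and error vector by $\tilde R$ and $\tilde e$. Then

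$$\partial_j\tilde R=-\omega_{ij}\tilde Rx_jx_j^\top\tilde R,\qquad\partial_j\tilde e=\omega_{ij}\tilde Rx_j(y_j-x_j^\top\tilde e).$$

A mixed derivative of $\phi_i$ in $s$ distinct variables is therefore a signed sum, over their orderings $j_1,\dots,j_s$, of

$$\omega_{ij_1}\cdots\omega_{ij_s}\,(x_i^\top\tilde Rx_{j_1})(x_{j_1}^\top\tilde Rx_{j_2})\cdots(x_{j_{s-1}}^\top\tilde Rx_{j_s})\,(y_{j_s}-x_{j_s}^\top\tilde e).$$

For $j\ne j'$, the Sherman–Morrison formula and (2.3) give

$$|x_j^\top\tilde Rx_{j'}|\le|x_j^\top\tilde R_{-j}x_{j'}|\prec\sqrt p,\qquad|y_j-x_j^\top\tilde e|\le|y_j-x_j^\top\tilde e_{-j}|\prec1.$$

Also $\phi_i\prec1$ uniformly in the $t_j$. By Leibniz's rule, the mixed derivative of $F_i$ in all the variables of $J$ is $\prec\prod_{j\in J}\pi_{ij}$, where $\pi_{ij}=\sqrt p\,\omega_{ij}$.

The integral of this derivative over $[0,1]^J$ is the alternating sum of the values of $F_i$ at the vertices. The operator $\Delta_J$ annihilates the value at every vertex other than $(1,\dots,1)$. Hence $\Delta_J\xi_i\prec\prod_{j\in J}\pi_{ij}$.

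By (2.7), $\sum_j\pi_{ij}^2\le C\mathcal R_i\le C$. Lemma 2.3 now gives $\sum\xi_i\prec(\sum\mathcal R_i)^{1/2}$. Since $N\le n$ in every window, $\sum\mathcal R_i\ge cp$. Combining this with (3.7),

$$\sum_iF_i=\{1+O_\prec(p^{-1/2})\}\sum_i\mathcal R_i.$$

Step 4 makes this uniform in $h$. We apply (K) there to the empirical measure of the $n^2$ differences $Z_j-Z_i$, so that one polynomial family of cells serves all $n$ fits. Finally, Theorem 1 compares $\sum\mathcal R_i$ with $nASE(h)$, and shows that $ASE(h)\ge cp/n$. This proves our second result.

**Theorem 2** *Let Assumptions (K) and (D) hold, let $\kappa>0$, and suppose that $\mathcal H_n$ is nonempty. With overwhelming probability,*

$$\sup_{h\in\mathcal H_n}\left|\frac{CV(h)-n^{-1}\sum_i\varepsilon_i^2}{ASE(h)}-1\right|\le\frac{n^\kappa}{\sqrt p}.$$

*If $\hat h\in\mathcal H_n$ minimizes $CV$ over $\mathcal H_n$ to within $1/n$, then a.s.*

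$$\frac{ASE(\hat h)}{\inf_{h\in\mathcal H_n}ASE(h)}=1+O\Big(\frac{n^\kappa}{\sqrt p}\Big).$$

The set $\mathcal H_n$ is observable and imposes no upper limit on $h$. The theorem needs no density for $Z$, and it allows constant $\beta$. For a finite-dimensional truth, ratio optimality is generally not available in the classical theory; see Chetverikov (2024, Section 2).

We can now return to uniform consistency.

**Corollary 3.1** *Let (K) and (D) hold with $q=1$ and $I=[0,1]^d$. Suppose that $Z$ has a density between $M^{-1}$ and $M$, that $K$ is Lipschitz with $K(0)>0$, and that $\eta$ is small enough. Then there is a constant $C_0$ such that the following hold.*

*(a) Let $\underline h_n\le\bar h_n\to0$ and $n\underline h_n^d\ge C_0p$. Then $\max_j|\{\hat\beta_h(z)-\beta(z)\}_j|\to0$ a.s., uniformly in $z\in I$ and $h\in[\underline h_n,\bar h_n]$. The same is true of the Euclidean norm $|\hat\beta_h(z)-\beta(z)|$ if and only if $p/(n\underline h_n^d)\to0$.*

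*(b) If $p=o(n)$, then $\sup_{z\in I}|\hat\beta_{\hat h}(z)-\beta(z)|\to0$ a.s.*

*Proof.* By Chernoff's bound on a grid, a.s. for large $n$, every cube in $I$ of volume at least $cp/n$ contains a number of design points comparable to $n$ times its volume. Hence, if $n(h\wedge1)^d\ge C_0p$, every pair $(z,h)$ is admissible and $N\asymp n(h\wedge1)^d$. For all other $h$, we have $N\le Cp$. By (2.5), $|m-\beta(z)|\le Ch$. Part (a) follows from Theorem 1 and (2.7).

For (b), the bandwidth $(p/n)^{1/(2+d)}$ belongs to $\mathcal H_n$, and its $ASE$ tends to zero. By Theorems 1 and 2, $n^{-1}\sum_i\mathcal R_n(Z_i,\hat h)\to0$. So, at $h=\hat h$, every $z$ is admissible and $p/N\to0$ uniformly in $z$. It follows that $a_i/\omega_i\to1$ and $|m-m^0(z)|\to0$ uniformly, where

$$m^0(z)=\Big(\sum_iw_iS_i\Big)^{-1}\sum_iw_iS_ib_i.$$

If $w_i'$ are the weights at $z'$, then

$$\Big(\sum_iw_i'S_i\Big)\{m^0(z')-m^0(z)\}=\sum_i(w_i'-w_i)S_i\{b_i-m^0(z)\}.$$

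For $|z-z'|\le\hat h$, the right side has at most $CN$ nonzero terms, each of norm at most $C|z-z'|$. Thus $m^0-\beta$ is $C$-Lipschitz. Its mean square over the design points tends to zero, and every fixed subcube contains a positive fraction of those points. Its supremum therefore tends to zero, and Theorem 1 completes the proof. ∎

By (a), a bandwidth proportional to $n^{-1/(4+d)}$, as in Silverman's rule, estimates the coefficient vector consistently if $p=o(n^{4/(4+d)})$. It is already inconsistent when $p$ is a small constant multiple of $n^{4/(4+d)}$. By (b), cross-validation remains consistent up to $p=o(n)$.

### 3.3 The optimal kernel

We now estimate one coefficient at one point, in the following setting.

**Assumption (P)** We have $d=q=1$ and $\Sigma$ does not depend on $z$. Also $E[\varepsilon\mid X,Z]=0$ and $E[\varepsilon^2\mid X,Z]=\sigma^2$, a fixed constant. The vectors $g=g_n$ satisfy $g^\top\Sigma^{-1}g=1$. The function $\theta=g^\top\beta$ and the density $f$ of $Z$ do not depend on $n$, and near $z$ they are respectively $C^2$ and $C^1$. Finally, $f_0=f(z)>0$ and $p/(n^{4/5}f_0)\to\gamma\in(0,\infty)$.

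Take $h=n^{-1/5}$. Any other constant in the bandwidth can be absorbed by dilating $K$. Let $\mathcal K_\gamma$ be the class of even, bounded, measurable kernels $K\ge0$ with bounded support for which $\{K>0\}$ has measure greater than $\gamma$. Multiplying $K$ by a constant does not change the estimator, so we may assume $K\le1$. For small $\eta$, the pair $(z,h)$ is then admissible with probability tending to one. No covering condition is needed for a single pair.

Define the *effective kernel* $L$ and the number $\tau=\tau(K)$ by

$$L=\frac{\tau K}{1+\gamma\tau K},\qquad\int L=1.\tag{3.8}$$

Write $\mu_2(L)=\int u^2L(u)\,du$ and $B_0=\theta''(z)/2+\theta'(z)f'(z)/f_0$. Probabilities in this subsection are unconditional.

*The bias.* With $\gamma_n=p/(nhf_0)$, the weights in (1.4) are $\ell_i(t_n)$, where

$$\ell_i(t)=\frac1{nhf_0}\,\frac{tw_i}{1+\gamma_ntw_i},\qquad\sum_i\ell_i(t_n)=1.$$

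The law of large numbers and monotonicity in $t$ give $t_n\to\tau$ in probability.

For fixed $t$, the sum $\sum\ell_i(t)\{\theta(Z_i)-\theta(z)\}$ and its derivative in $t$ have standard deviation $O(h/\sqrt{nh})=o(h^2)$. Integrating the derivative shows that the sum is within $o_P(h^2)$ of its mean, uniformly for $t$ near $\tau$. A Taylor expansion of that mean gives

$$g^\top m-\theta(z)=h^2B_0\mu_2(L)+o_P(h^2).$$

Next, apply (3.3) to the noiseless responses $X_i^\top\{\beta(Z_i)-\beta(z)\}/h$, whose coefficient vectors are bounded on the window. Since $n^\kappa hN^{-1/2}=o_P(h^2)$ for small $\kappa$, we obtain

$$g^\top\hat\beta_h(z)-\theta(z)=h^2B_0\mu_2(L)+\sum_i\zeta_i\varepsilon_i+o_P(h^2),\qquad\zeta_i=\omega_ig^\top G^{-1}X_i.\tag{3.9}$$

*The variance.* For $|s|<1/2$, put

$$T_n(s)=nhf_0\,g^\top\Big\{\sum_i(w_i+sw_i^2)X_iX_i^\top\Big\}^{-1}g.$$

This function is convex, and $-T_n'(0)=nhf_0\sum\zeta_i^2$. By (3.2), applied to the kernel $K+sK^2$, we have $T_n(s)\to\tau(K+sK^2)$ in probability. Convexity implies convergence of the derivatives at zero. Implicit differentiation of (3.8) then gives

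$$nhf_0\sum_i\zeta_i^2\ \to_P\ \frac{\int L^2}{\int L(1-\gamma L)}=\frac{\|L\|_2^2}{1-\gamma\|L\|_2^2}.$$

Up to the ridge, $\zeta_i=\hat a_ig^\top R_{-i}X_i$. Hence $\max|\zeta_i|=O_P(n^\kappa/N)$, and

$$\sum_i|\zeta_i|^3E[|\varepsilon_i|^3\mid X_i,Z_i]=o_P(N^{-3/2}).$$

Lyapunov's theorem, applied conditionally on all the regressors, shows that (3.9) multiplied by $n^{2/5}$ has a normal limit. The second moment of this limit is

$$\mathcal M(L)=B_0^2\mu_2(L)^2+\frac{\sigma^2}{f_0}\,\frac{\|L\|_2^2}{1-\gamma\|L\|_2^2}.$$

*The optimization.* Suppose that $B_0\ne0$. Relation (3.8) is inverted by $K\propto L/(1-\gamma L)$. A similar reweighting was used by Niu et al. (2025) to debias inverses of subsampled matrices. The effective kernels of $\mathcal K_\gamma$ are thus exactly the even densities with bounded support and $\sup L<1/\gamma$.

We minimize $\mathcal M$ over the larger class of even densities with $L\le1/\gamma$. For $a>0$, let

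$$L_a(u)=\min\{1/\gamma,\ (a-bu^2)_+\},$$

where $b>0$ is chosen to make $L_a$ a density. As $a$ runs through $(0,\infty)$, $\|L_a\|_2^2$ takes every value in $(0,1/\gamma)$. For each $u$, the number $L_a(u)$ minimizes $x^2/2+(bu^2-a)x$ over $0\le x\le1/\gamma$. So $L_a$ has the smallest $\mu_2$ among densities in our class with the same $L_2$ norm.

The function $a\mapsto\mathcal M(L_a)$ is continuous and tends to infinity at both ends. Hence some $L_a$ minimizes $\mathcal M$ over the whole class. The minimizer is unique, because $\mathcal M$ is strictly convex where it is finite.

By convexity and the same pointwise property, $L_a$ is the minimizer if the gradient of $\mathcal M$ at $L_a$ is proportional to $L_a(u)+bu^2$. This means

$$b=\frac{f_0B_0^2}{\sigma^2}\,\mu_2(L_a)\,(1-\gamma\|L_a\|_2^2)^2.\tag{3.10}$$

Perturbations within $\{0<L_a<1/\gamma\}$ show that (3.10) is also necessary.

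If $\varrho=\gamma a\le1$, then $L_a$ is the density of Epanechnikov (1969) with half-width $\alpha=3\gamma/(4\varrho)$. In this case $b=3/(4\alpha^3)$, $\mu_2(L_a)=\alpha^2/5$ and $\gamma\|L_a\|_2^2=4\varrho/5$. Equation (3.10) becomes

$$\frac{\varrho^5}{(5-4\varrho)^2}=\Lambda:=\frac{81}{32000}\,\frac{f_0B_0^2\gamma^5}{\sigma^2}.\tag{3.11}$$

The left side increases from 0 to 1 on $[0,1]$. So the minimizer stays below the cap $1/\gamma$ if $\Lambda<1$, touches it if $\Lambda=1$, and has a flat top if $\Lambda>1$. In every case, its dilations $t^{-1}L_a(\cdot/t)$ with $t>1$ are effective kernels, and they approach the minimum as $t\downarrow1$. We have proved the last result.

**Theorem 3** *Let Assumptions (D) and (P) hold, and let $h=n^{-1/5}$. For every $K\in\mathcal K_\gamma$,*

$$n^{2/5}\{g^\top\hat\beta_h(z)-\theta(z)\}\ \to_d\ \mathcal N\Big(B_0\mu_2(L),\ \frac{\sigma^2}{f_0}\,\frac{\|L\|_2^2}{1-\gamma\|L\|_2^2}\Big).$$

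*Suppose also that $B_0\ne0$.*

*(a) If $\Lambda<1$, the kernel in $\mathcal K_\gamma$ that minimizes the second moment of this limit is unique up to a constant factor and null sets. It is*

$$K^*(u)=\frac{(1-u^2/\alpha^2)_+}{1-\varrho\,(1-u^2/\alpha^2)_+},\qquad\alpha=\frac{3\gamma}{4\varrho},$$

*where $\varrho\in(0,1)$ solves (3.11).*

*(b) If $\Lambda\ge1$, the infimum over $\mathcal K_\gamma$ equals $\min_a\mathcal M(L_a)$ and is not attained.*

As $\gamma\downarrow0$, we have $\varrho\downarrow0$, and $K^*$ tends to the Epanechnikov kernel with its classical bandwidth. For $\gamma>0$ the Epanechnikov kernel is suboptimal at every bandwidth of order $n^{-1/5}$ covered by the theorem, because the regression flattens whatever kernel it is given. When $\Lambda>1$, the flat top of the optimal effective kernel corresponds to infinite weight on the observations nearest to $z$.
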